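\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{When the Best Local Power in Testing Normality of Autoregression Depends on the Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Normality of the innovations of a stationary $AR(p)$ model of fixed order, with unknown parameters in a compact set, is tested against the mixture $(1-\rho_n)\Phi+\rho_nH$. Here $H$ is a given law with zero mean and finite variance, and $\rho_n=\lambda n^{-b}$, $b\ge1/2$. If $H$ has a Lipschitz density, the best attainable power is asymptotically the same as for independent observations. For H\"older densities of order $s<1$ this holds for all $H$ and $\lambda$ if and only if $b=1/2$ or $b\ge1-s/2$. For each remaining $b$ we construct one law $H$ such that, for every $p$, the best power tends to one when $\lambda>p^b$ and to the level when $\lambda<p^b$.

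\medskip
AMS {\bf 2020 Subject Classification:} Primary 62G10; secondary 62M10, 62C20.

\section{Introduction}

This paper asks whether power is lost in testing the normality of innovations when they have to be recovered from an autoregression with unknown coefficients.

For independent observations, the local power of the Kolmogorov and $\omega^2$ tests was found by Chibisov \cite{Chib}, and with estimated parameters by Durbin \cite{Durb}. Boldin treated autoregression, first for simple hypotheses \cite{B19} and then for normality \cite{B20}. In \cite{B20} the alternative is a mixture of a normal law and a law $H$ with weight $n^{-1/2}$, where $H$ has zero mean, finite variance and a Lipschitz density. The theorem announced there gives both residual tests the same limiting power in $AR(p)$ as for independent observations.

This independence of $p$ could be strengthened in three ways. One could claim it for the best test, let the weight decrease faster than $n^{-1/2}$, or weaken the Lipschitz condition. We determine how far these can be combined.

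Smaller weights are the subject of sparse mixture detection \cite{Ing,DJ}. For independent observations with a known null law, Cai and Wu \cite{CW} found the detection boundary for general mixtures, and Ditzhaus and Janssen \cite{DiJa} described the limits of the likelihood ratio, and hence the best power. Hall and Jin \cite{HJ} studied sparse shifts in correlated Gaussian noise. Unknown nuisance parameters are covered by the theory of efficient tests \cite{CHS} when the problem is locally asymptotically normal, which sparse mixtures need not be. We know of no earlier result that compares the exact power envelopes for different $p$ at weights $o(n^{-1/2})$.

We show that under the Lipschitz condition of \cite{B20} the unknown parameters cost nothing at any weight $o(n^{-1/2})$. Our main result is an example showing that no H\"older condition of lower order can replace it. In the example each additional lag raises the detection threshold. In particular, a contamination may be detected with probability tending to one in a sample with unknown mean and variance, and yet be invisible to every test in $AR(1)$.

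Section 2 describes the model and the power envelope. Section 3 states the results, and Section 4 proves them.

\section{Description of the model and of the power envelope}

Let $p\ge0$ be fixed and known. We observe $v_{1-p},\dots,v_n$ from the stationary solution of
\begin{equation}\label{model}
v_t=\mu+\sigma u_t,\qquad u_t=\beta^TU_{t-1}+\e_t,\qquad U_{t-1}=(u_{t-1},\dots,u_{t-p})^T ,
\end{equation}
where the $\e_t$ are i.i.d.\ with law $G$. The parameter $\theta=(\mu,\sigma,\beta)$ is unknown. It lies in a compact set $\Theta_p\subset\mathbb R^{p+2}$ with nonempty interior, on which $\sigma>0$ and all characteristic roots are inside the unit circle. Thus $u_t=\sum_{i\ge0}\gamma_i\e_{t-i}$, with $\gamma_i$ decreasing geometrically, uniformly on $\Theta_p$. The case $p=0$ is that of independent observations with unknown location and scale.

Let $\Phi$ and $\varphi$ be the standard normal law and its density. Write $P_\theta$ for the law of the data when $G=\Phi$, and $Q_\theta$ when
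\begin{equation}\label{alt}
G=G_n:=(1-\rho_n)\Phi+\rho_nH .
\end{equation}
For $\rho_n=n^{-1/2}$ this is the alternative of \cite{B20}, with $H$ measured in units of $\sigma$. Fix $\alpha\in(0,1)$. The power envelope is
$$
\pi_{p,n}=\sup\Big\{\inf_{\theta\in\Theta_p}\int\phi\,dQ_\theta:\ \sup_{\theta\in\Theta_p}\int\phi\,dP_\theta\le\alpha\Big\},
$$
where $\phi$ runs over all randomized tests. The tests may depend on $H$ and $\rho_n$. Let $\pi_n^*$ be the power of the level $\alpha$ Neyman--Pearson test of $\Phi^{\otimes n}$ against $G_n^{\otimes n}$, which uses the innovations themselves.

The residuals at a trial value $\theta'$ are
$$
e_t(\theta')=\Big[v_t-\mu'-\sum_{i=1}^p\beta_i'(v_{t-i}-\mu')\Big]\Big/\sigma' .
$$
If $\theta$ is the true value, then
\begin{equation}\label{res}
e_t(\theta')=\frac{\sigma}{\sigma'}\big[\e_t-(\beta'-\beta)^TU_{t-1}\big]+\frac{(\mu-\mu')(1-\sum_i\beta_i')}{\sigma'} .
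\end{equation}
Let $\hat\theta$ consist of the sample mean, the root mean square of the least squares residuals, and the least squares estimator of $\beta$ from the centred data.

\section{Statement of the problem and main results}

We want to know when $\pi_{p,n}-\pi_{0,n}\to0$. The law $H$ never depends on $n$.

\medskip
{\bf Condition (i).} $H$ has zero mean and finite variance $\sigma_H^2$.

\medskip
{\bf Condition (ii$_s$),} $0<s\le1$. $H$ has a density $h$ with $|h(x)-h(y)|\le C|x-y|^s$ for all $x,y$.

\medskip
Conditions (i) and (ii$_1$) are those of \cite{B20}. At the rate $n^{-1/2}$ the envelope needs no smoothness. Put
$$
J=\int(dH/d\Phi-1)^2d\Phi-\tfrac12(\sigma_H^2-1)^2,
$$
with $J=\infty$ if $H$ has no $\Phi$-density in $L^2(\Phi)$.

\begin{Theorem}
Let Condition (i) hold and $n^{1/2}\rho_n\to\lambda\in(0,\infty)$. Then $\pi_{p,n}\to\Phi(\lambda J^{1/2}+\Phi^{-1}(\alpha))$ for every $p\ge0$.
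\end{Theorem}

Theorem 1 follows from the usual efficient score argument, cf.\ \cite{CHS}, and is included as the boundary case. The next two theorems concern smaller weights.

\begin{Theorem}
Let Conditions (i) and (ii$_s$) hold, $n^{1/2}\rho_n\to0$ and $n^{1-s/2}\rho_n=O(1)$. Then $\pi_{p,n}-\pi_n^*\to0$ for every $p\ge0$. For $s=1$ this covers all sequences $\rho_n=o(n^{-1/2})$.
\end{Theorem}

\begin{Theorem}
Let $0<s<1$ and $1/2<b<1-s/2$. There is a law $H$ with sub-Gaussian tails, satisfying Conditions (i) and (ii$_s$), with the following property. For every $p\ge0$, every $\lambda>0$ and $\rho_n=\lambda n^{-b}$,
$$
\lim_{n\to\infty}\pi_{p,n}=\begin{cases}1,&\lambda>p^b,\\ \alpha,&\lambda<p^b.\end{cases}
$$
\end{Theorem}

The second limit remains true if $\mu$ and $\sigma$ are known and $\beta$ is known to within $n^{-1/2}$. We do not treat the critical value $\lambda=p^b$. Theorems 1--3 give the exact range in which the order does not matter.

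\begin{Corollary}
Let $p\ge1$, $0<s\le1$, $b\ge1/2$ and $\rho_n=\lambda n^{-b}$. Then $\pi_{p,n}-\pi_{0,n}\to0$ for all $\lambda>0$ and all $H$ satisfying Conditions (i) and (ii$_s$) if and only if
$$
b=1/2\qquad\text{or}\qquad b\ge1-s/2 .
$$
\end{Corollary}

The excluded interval is empty exactly when $s=1$. In Theorem 3 the order changes the constant in the threshold but not the exponent $b$. For H\"older densities the loss can never be a power of $n$.

\begin{Proposition}
Let Conditions (i) and (ii$_s$) hold, and let $\liminf\pi_n^*>\alpha$ for weights $\rho_n^0$. If $\rho_n/(\rho_n^0\log n)\to\infty$ and $\rho_n=O(n^{-b})$ for some $b>1/2$, then $\pi_{p,n}\to1$ for the weights $\rho_n$ and every $p\ge0$.
\end{Proposition}

The density in Theorem 3 has short periodic combs in its tail. Those that matter at sample size $n$ have period about $n^{-1/2-a}$, for a small $a>0$, and together carry Kullback--Leibler information about $a\lambda^{1/b}\log n$. A small error in $\mu$ or $\sigma$ essentially translates a short comb. An error of order $n^{-1/2}$ in $\beta$ moves each residual by a different amount and erases the comb. One must therefore search through about $n^{pa}$ values of $\beta$, at a cost of $pa\log n$.

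Alternatives on shrinking sets appear in Khmaladze \cite{Khm}, and periodic structure in an unknown direction in \cite{BRST}. The comparison of information with the logarithm of the number of candidates is familiar from channel resolvability \cite{HV}. We carry it out by the standard truncated second moment method.

\section{Proofs}

Write $\rho=\rho_n$ and $L=\log n$. Throughout, $\rho=O(n^{-1/2})$ and $n$ is large. Constants $C$ and all order symbols are uniform in $\theta\in\Theta_p$. The norm of $L^2(\Phi)$ is $\|\cdot\|$. A test of size $\alpha+o(1)$ becomes a level $\alpha$ test after multiplication by $1-o(1)$, so asymptotic size is enough.

We represent $\e_t=(1-I_t)z_t+I_t\xi_t$ with independent $z_t\sim\Phi$, $\xi_t\sim H$ and $I_t\sim\mathrm{Bernoulli}(\rho)$. Under the hypothesis $I_t\equiv0$. By $\mathcal F_t$ we denote the past up to time $t$.

\begin{Lemma}
Let Condition (i) hold. Under both $P_\theta$ and $Q_\theta$, $\hat\theta-\theta=O_P(n^{-1/2})$ and $\max_{0\le t\le n}|U_t|=O_P(n^{1/4})$. The maximum is $O_P(L^{1/2})$ under $P_\theta$, and also under $Q_\theta$ if $H$ is sub-Gaussian. The laws of $U_0$ under $P_\theta$ and $Q_\theta$ differ by $o(1)$ in total variation.
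\end{Lemma}

\begin{proof}
The averages over $t\le n$ of $\e_{t-i}$, of $\e_{t-i}\e_{t-j}$ ($i\ne j$) and of $z_{t-i}^2-1$ are $O(n^{-1/2})$ in mean square norm, and $\E|\e_t^2-z_t^2|=O(\rho)$. Hence the sample means and covariances of $u_t$ are within $O_P(n^{-1/2})$ of their Gaussian population values. The estimator $\hat\theta$ is a smooth function of them.

Next, $\max_t|u_t|\le\sum_i|\gamma_i|\max_t|\e_{t-i}|$, and $\E\max_t|\e_t|\le CL^{1/2}+C(n\rho)^{1/2}$. In the sub-Gaussian cases the last term is not needed.

With probability $1-O(\rho L^2)$ the last $\lceil L^2\rceil$ innovations up to time $0$ are uncontaminated. They then contribute to $U_0$ a Gaussian vector with covariance bounded below. The earlier innovations contribute an independent shift $o_P(1)$. This proves the last claim.
\end{proof}

\subsection{Proof of Theorem 1}

Take a nonzero $f_0\in C_c^\infty(\mathbb R)$. Subtract its projection in $L^2(\Phi)$ on the polynomials of degree at most two, and normalize to obtain $f$ with $\|f\|=1$. Then $f''$ is bounded and $\int f'd\Phi=\int xf'd\Phi=0$. Consequently
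$$
n^{-1}\sum_t f'(\e_t)(1,\e_t,U_{t-1}^T)=o_P(1).
$$
Indeed, for Gaussian innovations the summands are martingale differences, and contamination changes each of them by $O(\rho^{1/2})$ in mean. By (\ref{res}), Lemma 1 and Taylor's formula,
$$
n^{-1/2}\sum_tf(e_t(\hat\theta))=n^{-1/2}\sum_tf(z_t)+n^{-1/2}\sum_tI_t[f(\xi_t)-f(z_t)]+o_P(1).
$$
The limit is $N(0,1)$ under $P_\theta$ and $N(\lambda\int f\,dH,1)$ under $Q_\theta$.

Put $c_H=(\sigma_H^2-1)/2$ and $dH_*=(1+c_H(x^2-1))d\Phi$. The signed measure $H-H_*$ annihilates polynomials of degree at most two, and $\int f\,dH_*=0$. If $\sup_f\int f\,dH<\infty$, then $f_0\mapsto\int f_0\,d(H-H_*)$ is bounded in $L^2(\Phi)$, so $J<\infty$. If $J<\infty$, then $H-H_*$ has a $\Phi$-density $w$ with $\|w\|^2=J$, and the supremum equals $\|w\|$. Thus $\sup_f\int f\,dH=J^{1/2}$ in all cases, which gives the required lower bound on $\liminf\pi_{p,n}$.

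For the upper bound let $J<\infty$. The paths $(1-\rho)\Phi+\rho H$ and $N(0,1+2c_H\rho)$ are differentiable in quadratic mean at $\rho=0$, and their scores differ by $w$. By local asymptotic normality \cite[Lemma 25.14]{vdV}, the log likelihood ratio of their $n$-fold products tends to $N(-\lambda^2J/2,\lambda^2J)$ under the second. For an interior $\theta$ the second path belongs to the hypothesis. The initial values are negligible by Lemma 1, and the Neyman--Pearson lemma finishes the proof. \qed

\subsection{Proof of Theorem 2}

For fixed $\theta$ the data are equivalent to $(U_0,\e_1,\dots,\e_n)$, so Lemma 1 gives $\pi_{p,n}\le\pi_n^*+o(1)$. For the reverse inequality put
$$
r=\frac{\rho h}{(1-\rho)\varphi},\qquad \bar r=\min(r,1),\qquad D=n\int r\bar r\,d\Phi ,
$$
so that $dG_n/d\Phi=(1-\rho)(1+r)$. Let
$$
\tau=\max\{n^{1-s/2}\rho L^{(s-1)/2},\,L^{-1}\}.
$$
By assumption $\tau\to0$. Define $x_n>0$ by $n\varphi(x_n)/x_n=\tau$. Then $x_n^2\sim2L$, and
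\begin{equation}\label{tails}
n\Phi\{|x|>x_n-1/x_n\}\le C\tau,\qquad \int_{|x|\le x_n+2/x_n}\frac{dx}{\varphi(x)}\le\frac{Cn}{\tau L}.
\end{equation}
Let $\chi(x)=\min\{1,x_n(|x|-x_n)_+\}$. Fix $M\ge1$ and a nondecreasing Lipschitz function $F$ on $[0,\infty)$ that vanishes at $0$ and is constant on $[M,\infty)$. Put
$$
\tilde r=r+M\chi,\qquad f=F\circ\tilde r,\qquad S_F(\theta')=\sum_{t=1}^nf(e_t(\theta')).
$$
Let $\tilde\theta$ be $\hat\theta$ rounded to the lattice $n^{-1/2}\mathbb Z^{p+2}$. This is Le Cam's discretization, used for autoregression in \cite{Kr}.

\begin{Lemma}
Under both $P_\theta$ and $Q_\theta$, $S_F(\tilde\theta)-S_F(\theta)=o_P(1+D)$.
\end{Lemma}

\begin{proof}
With probability arbitrarily close to one, $\tilde\theta$ takes one of a bounded number of values. So it suffices to treat a nonrandom $\theta'=\theta+O(n^{-1/2})$. By (\ref{res}), $e_t(\theta')=y_t(\e_t)$, where $y_t(x)=(1+a')x+a_t$ is $\mathcal F_{t-1}$-measurable and
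$$
|a'|+|a_t|\le\zeta_t:=Cn^{-1/2}(1+|U_{t-1}|),\qquad \E\zeta_t^2\le C/n .
$$
By Lemma 1 we may omit the terms with $\zeta_t>n^{-1/5}$. For the others put $\Delta_t(x)=f(y_t(x))-f(x)$.

This function vanishes outside $K_n=\{|x|\le x_n+2/x_n\}$. On $K_n$ we have $|y_t(x)-x|\le C\zeta_tx_n$ and $\varphi(x)/\varphi(y_t(x))=1+O(\zeta_tL)$. Hence, on $K_n$,
\begin{equation}\label{incr}
|\tilde r(y_t(x))-\tilde r(x)|\le C[\zeta_tLr(x)+w_t(x)],
\end{equation}
where
$$
w_t(x)=\Big[\frac{\rho(\zeta_tx_n)^s}{\varphi(x)}+\zeta_tL\,\mathbf 1\{|x|>x_n-1/x_n\}\Big]\mathbf 1_{K_n}(x).
$$
We claim that
\begin{equation}\label{two}
|\Delta_t|\le C(\zeta_tL\bar r+w_t),\qquad r|\Delta_t|\le C\bar r(\zeta_tL\bar r+w_t).
\end{equation}
Where $r\le2M$ this follows from (\ref{incr}), since $r\le2M\bar r$. If $r(x)>2M$ and $\Delta_t(x)\ne0$, then $\tilde r(y_t(x))<M$. The left side of (\ref{incr}) then exceeds $r(x)/2$, so $r(x)\le Cw_t(x)$. As $\Delta_t$ is bounded and $\bar r(x)=1$, (\ref{two}) follows again.

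We have $n\|\bar r\|^2\le D$, and by (\ref{tails})
$$
\sum_t\E\|w_t\|^2\le Cn^{2-s}\rho^2L^{s-1}/\tau+CL^2\tau/n\le C\tau .
$$
By (\ref{two}) and the Cauchy--Schwarz inequality, the contaminated terms satisfy
$$
\E\sum_tI_t|\Delta_t(\xi_t)|\le\sum_t\E\int r|\Delta_t|\,d\Phi\le C\big[n^{-1/5}LD+(D\tau)^{1/2}\big]=o(1+D).
$$
The conditional variances of the remaining terms $(1-I_t)\Delta_t(z_t)$ have expected sum at most $C(n^{-2/5}L^2D+\tau)=o(1+D)$.

It remains to bound their conditional means. The density of $y_t(z_t)$ given the past differs from $\varphi$ by at most $C\zeta_t(1+x^2)\varphi(x)$ on $[-L,L]$. Both densities give mass $O(n^{-2})$ to the complement. Since $f$ is bounded and $f\le C(r+\chi)$,
$$
\Big|\int\Delta_t\,d\Phi\Big|\le C\zeta_t\big[\rho(1+\sigma_H^2)+L^2\tau/n\big]+Cn^{-2}.
$$
The expected sum of these bounds is $O(n^{1/2}\rho)+o(1)=o(1)$.
\end{proof}

Passing to subsequences, we may assume that $D\to\infty$ or that $D$ is bounded.

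\emph{The case $D\to\infty$.} Take $M=1$ and $F(y)=\min(y,1)$, so that $\bar r\le f\le\bar r+\chi$. The mean of $S_F(\theta)$ under $Q_\theta$ exceeds its mean $n\int f\,d\Phi$ under $P_\theta$ by at least
$$
(1-\rho)D-n\rho\int f\,d\Phi=D(1+o(1)).
$$
Both variances are at most $n\int f^2(1+r)d\Phi=O(D)$, because $\chi r\le\chi+r\bar r$. By Chebyshev's inequality and Lemma 2, both error probabilities of the test $S_F(\tilde\theta)>n\int f\,d\Phi+D/2$ tend to zero.

\emph{The case of bounded $D$.} Fix $\eta\in(0,\alpha)$, and let $V$ be uniform on $[0,1]$ and independent of the data. Up to a constant, the log likelihood ratio of the innovations is $\Lambda=\sum_t\log(1+r(\e_t))$. Choose $c_n$ so that the test $\Lambda+\eta V>c_n$ has size $\alpha-\eta$. Among tests of this size it maximizes the null expectation of $\phi e^{\Lambda+\eta V}$. Comparison with $1-\eta/\alpha$ times the Neyman--Pearson test shows that its power is at least $e^{-\eta}(1-\eta/\alpha)\pi_n^*$.

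Take $M\ge2$ with $2D/M\le\eta$ for all $n$, and put
$$
F_1(y)=\log(1+\min(y,M)),\qquad F_2(y)=\min\{1,(2y/M-1)_+\}.
$$
Reject if $S_{F_1}(\tilde\theta)+\eta V>c_n$ or $S_{F_2}(\tilde\theta)>1/2$. By Lemma 2 both sums are within $o_P(1)$ of their values at $\theta$. Because of $V$, this error affects the first inequality with probability $o(1)$.

Under $P_\theta$, with probability at least $1-2D/M-o(1)$, we have $\chi(\e_t)=0$ and $r(\e_t)\le M/2$ for all $t$. Then $S_{F_1}(\theta)=\Lambda$ and $S_{F_2}(\theta)=0$. So the size is at most $\alpha+o(1)$.

Under $Q_\theta$, if some $r(\e_t)>M$ then $S_{F_2}(\theta)\ge1$, and otherwise $S_{F_1}(\theta)\ge\Lambda$. So the power is at least $e^{-\eta}(1-\eta/\alpha)\pi_n^*-o(1)$. Let $\eta\to0$. \qed

\subsection{Theorem 3: construction of $H$}

Choose $a>0$ with $a(1+s)<1-b-s/2$. In particular $a<1/2$. Put
$$
A=\max\Big\{\frac2{1-b},\frac2{2b-1}\Big\},\qquad \psi(y)=(1+y)\log(1+y)-y,
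$$
and define $c$ by $c\int_0^\infty\psi(y^b)y^{-2}dy=a$. The integral converges because $1/2<b<1$. For $j\ge j_0$, with $j_0$ large, let
$$
L_j=j^{2/3},\qquad N_j=e^{L_j},\qquad m_j=cL_j(L_{j+1}-L_j)/N_j,
$$
$$
T_j=N_j^{-1/2-a},\qquad W_j=T_j\lfloor N_j^{1/2}\rfloor,\qquad q_j=L_j^{-A-2},\qquad \ell_j=q_jT_j/L_j .
$$
Define $X_j>0$ by $\varphi(X_j)W_jq_j=m_j$. Taking logarithms gives
$$
X_j^2\sim2(1-a)L_j,\qquad X_{j+1}^2-X_j^2=2(1-a)(L_{j+1}-L_j)+O(1/j).
$$
Hence $X_{j+1}-X_j\asymp1/L_j$. The windows $[X_j,X_j+W_j]$ have length $W_j\sim N_j^{-a}$, so they are separated by gaps of order $1/L_j$.

The comb $k_j$ vanishes outside the $j$-th window and has period $T_j$ inside it. Each period begins with a trapezoid of height $1$ and base $q_jT_j$, whose two slopes have width $\ell_j$. On the rest of the period $k_j=0$. Put $h_j=N_j^b\varphi(X_j)k_j$. As $j\to\infty$,
\begin{equation}\label{comb}
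\Phi\{k_j>0\}\sim\Phi\{k_j=1\}\sim m_j,\qquad h_j/\varphi=(1+o(1))N_j^bk_j .
\end{equation}
Comparison of sums with integrals gives, for large $N$,
\begin{equation}\label{sums}
\sum_{N_j\ge N}N_j^bm_j\le CN^{b-1}\log N,\qquad \sum_{N_j\le N}N_j^{2b}m_j\le CN^{2b-1}\log N .
\end{equation}
In particular $\sum_j\int h_j<1$ if $j_0$ is large. Let
$$
h=h_0+\sum_{j\ge j_0}h_j,
$$
where $h_0\ge0$ is smooth, has compact support, and makes $h$ a probability density with mean zero. This defines $H$.

The tails are sub-Gaussian, since $\int h_j=N_j^{b-1+o(1)}$ and $X_j^2\asymp L_j$. The H\"older constant of order $s$ of $h_j$ is at most
$$
N_j^b\varphi(X_j)\ell_j^{-s}=N_j^{\,b+a-1+s(1/2+a)+o(1)}\to0 .
$$
As $\sum_{j\ge j_0}h_j=\sup_{j\ge j_0}h_j$, Condition (ii$_s$) holds.

Now let $\rho=\lambda n^{-b}$, $y_j=\lambda^{1/b}N_j/n$ and $r_j=\rho N_j^b=y_j^b$. Then
$$
nm_j=c\lambda^{1/b}L_j(\log y_{j+1}-\log y_j)/y_j .
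$$
The function $\psi(y)$ increases and $\psi(y)/y^2$ decreases. Therefore, uniformly over the set
$$
\mathcal J=\{j:\ nL^{-A}\le N_j\le nL^A\},
$$
we have
\begin{equation}\label{info}
nm_j\psi(r_j)\sim c\lambda^{1/b}L\int_{y_j}^{y_{j+1}}\psi(y^b)y^{-2}dy .
\end{equation}

\subsection{Theorem 3: no test has power when $\lambda<p^b$}

Choose $\eta>0$ with $p(a-2\eta)>a\lambda^{1/b}+2\eta$. Fix an interior point $\theta=(\mu,\sigma,\beta)$ and put $P=P_\theta$. For $d$ in the grid
$$
\mathcal D=n^{-1/2-a+\eta}\,\{1,\dots,\lfloor n^{a-2\eta}\rfloor\}^p
$$
put $Q_d=Q_{(\mu,\sigma,\beta+d)}$. We show that the average of the $Q_d$ is within $o(1)$ of $P$ in total variation. This gives $\pi_{p,n}\le\alpha+o(1)$, while the constant test gives $\pi_{p,n}\ge\alpha$.

The data are equivalent to $(U_0,e_1,\dots,e_n)$, where $e_t=u_t-\beta^TU_{t-1}$. Under $Q_d$ we have $e_t=\e_t+d^TU_{t-1}$. All estimates below are uniform over the grid.

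\medskip
\emph{Step 1: only the combs in $\mathcal J$ matter.} Put
$$
k=\rho\sum_{j\in\mathcal J}h_j,\qquad \kappa=\int k,\qquad g=(1-\kappa)\varphi+k .
$$
The function $k$ is supported in $[0,L]$, and $\kappa\le L^C/n$ by (\ref{sums}). We pass from $G_n$ to $g$ by replacing the other parts of $h$ with multiples of $\varphi$ of the same mass.

For the combs with $N_j>nL^A$, this changes the $n$-fold product by at most $CL^{1-A(1-b)}=o(1)$ in total variation. For $h_0$ and the combs with $N_j<nL^{-A}$, use $g\ge\varphi/2$. By (\ref{sums}), $n$ times the $\chi^2$ divergence from $g$ is at most
$$
Cn\rho^2\big[1+(nL^{-A})^{2b-1}L\big]=o(1).
$$
So $G_n^{\otimes n}$ and $g^{\otimes n}$ differ by $o(1)$ in total variation.

Define $\tilde Q_d$ as follows. The vector $U_0$ has the same law as under $P$. Given the past, $e_t$ has density $g(x-d^TU_{t-1})$ if $|U_{t-1}|\le L$, and density $\varphi$ otherwise. By the preceding paragraph, Lemma 1 and the continuity in $\beta$ of the Gaussian law of $U_0$, the laws $\tilde Q_d$ and $Q_d$ differ by $o(1)$ in total variation. Put $Z_d=d\tilde Q_d/dP$.

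\medskip
\emph{Step 2: the size of one likelihood ratio.} We show that
\begin{equation}\label{diag}
\tilde Q_d\big(Z_d>n^{a\lambda^{1/b}+\eta}\big)\to0 .
\end{equation}
Generate $\tilde Q_d$ from i.i.d.\ $\e_t$ with density $g$, and let $\delta_t=d^TU_{t-1}\mathbf 1\{|U_{t-1}|\le L\}$. Then $|\delta_t|\le n^{-1/2-\eta/2}$. With probability tending to one, $\max_t|U_t|\le L$ and
$$
\log Z_d=\sum_t\log\frac{g}{\varphi}(\e_t)+\sum_t(\delta_t\e_t+\delta_t^2/2).
$$
The second sum is $o_P(1)$, because $\delta_t$ is predictable and $g$ has mean $O(\kappa L)$ and bounded variance.

Put $R=k/\varphi\le CL^A$. Then $\log(g/\varphi)\le\log(1+R)-\kappa/(1+R)$. Under $g$ the right side has mean at most $\int\psi(R)d\Phi+\kappa^2$. Its variance is at most $C\log L\int\psi(R)d\Phi+2\kappa^2$, since $(1+y)\log^2(1+y)\le C\psi(y)\log(e+y)$. By (\ref{comb}), (\ref{info}) and the choice of $c$,
$$
n\int\psi(R)\,d\Phi\le(1+o(1))\,a\lambda^{1/b}L .
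$$
Chebyshev's inequality gives (\ref{diag}).

\medskip
\emph{Step 3: two different likelihood ratios.} We show that
\begin{equation}\label{off}
\E_PZ_dZ_{d'}\le1+o(1),\qquad d\ne d'.
\end{equation}
For $|\delta|,|\delta'|\le n^{-1/2-\eta/2}$ consider the function
\begin{equation}\label{tilt}
g(x-\delta)g(x-\delta')/\varphi(x),
\end{equation}
and expand it using $g=(1-\kappa)\varphi+k$. The Gaussian term is $(1-\kappa)^2e^{\delta\delta'}\varphi(x-\delta-\delta')$. Each of the two mixed terms has integral $(1-\kappa)\kappa(1+O(Ln^{-1/2}))$. These three terms have total integral $1+o(1/n)$.

In the fourth term different windows do not meet. Its integral is therefore at most $\omega(\delta-\delta')$, where
$$
\omega(x)=C\sum_{j\in\mathcal J}r_j^2m_j\,\mathbf 1\{\operatorname{dist}(x,T_j\mathbb Z)\le q_jT_j\}.
$$
By (\ref{sums}), $\sum_{\mathcal J}r_j^2m_j\le CL^{1+A}/n$. It also follows that (\ref{tilt}), normalized to a probability density, is within $O(n^{-1/2})$ of $\varphi$ in total variation.

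Let $\bar P$ be defined like $\tilde Q_d$, with $g(x-d^TU_{t-1})$ replaced by this normalized density at $\delta=d^TU_{t-1}$, $\delta'=d'^TU_{t-1}$. Then
$$
\E_PZ_dZ_{d'}\le(1+o(1))\,\E_{\bar P}\prod_{t=1}^n(1+\omega_t),\qquad \omega_t=\omega\big((d-d')^TU_{t-1}\big).
$$
Let $i$ be the first coordinate in which $d$ and $d'$ differ. For $t>i$, the argument of $\omega$ is $(d_i-d_i')e_{t-i}$ plus an $\mathcal F_{t-i-1}$-measurable term. Moreover $|d_i-d_i'|\ge n^{-1/2-a+\eta}\ge T_j$ for $j\in\mathcal J$.

Thus, given $\mathcal F_{t-i-1}$, the $j$-th indicator confines $e_{t-i}$ to a periodic union of intervals. The period is at most $1$, and each period contains one interval of relative length $2q_j$. Such a set has $\Phi$-measure at most $Cq_j$. Hence
$$
\E_{\bar P}(\omega_t\mid\mathcal F_{t-i-1})\le C(L^{-A-2}+n^{-1/2})L^{1+A}/n=o(1/n).
$$
Since $\omega_t$ is $\mathcal F_{t-i}$-measurable, we can condition successively for $t=n,\dots,i+1$. Each of the first $i$ factors is $1+o(1)$. This proves (\ref{off}).

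\medskip
\emph{Step 4: averaging.} Let $Z$ be the average of the $Z_d$ over $\mathcal D$, and $Z^*$ the average of $Z_d\mathbf 1\{Z_d\le n^{a\lambda^{1/b}+\eta}\}$. By (\ref{diag}), $\E_P|Z-Z^*|\to0$ and $\E_PZ^*\to1$. By (\ref{off}) and the choice of $\eta$,
$$
\E_P(Z^*)^2\le1+o(1)+n^{a\lambda^{1/b}+\eta}/|\mathcal D|=1+o(1).
$$
Hence $\E_P|Z-1|\to0$, as required.

\subsection{Theorem 3: a consistent test when $\lambda>p^b$}

By (\ref{info}) there are $K>1$ and $\eta>0$ such that $\mathcal K=\{j:1/K\le y_j\le K\}$ satisfies
\begin{equation}\label{enough}
n\sum_{j\in\mathcal K}m_j\psi(r_j)\ge(pa+2\eta)L .
\end{equation}
On $\mathcal K$ the $r_j$ are bounded. Also $|\mathcal K|=O(L^{1/2})$ and $n\sum_{\mathcal K}m_j=O(L)$. Put $\ell=\min_{\mathcal K}\ell_j\asymp n^{-1/2-a}L^{-A-3}$.

Take a lattice of parameters $\theta'$, $\sigma'>0$, with mesh $\ell/L^2$ in each $\beta_i'$ and mesh $\ell n^a/L$ in $\mu'$ and $\sigma'$. A ball of radius $2Ln^{-1/2}$ contains at most $n^{pa+o(1)}$ of its points.

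For a phase $\nu\in[0,T_j]\cap(\ell/4)\mathbb Z$ let
$$
B_j(\nu)=[X_j-W_j/L,\ X_j+W_j+W_j/L]\cap\big(\nu+[0,q_jT_j]+T_j\mathbb Z\big).
$$
These sets are disjoint for different $j$, and $\Phi(B_j(\nu))\sim m_j$ uniformly. The number of phase vectors $(\nu_j)_{j\in\mathcal K}$ is $\exp O(L^{1/2}\log L)=n^{o(1)}$. Put
$$
S(\theta',\nu)=\sum_{t=1}^n\sum_{j\in\mathcal K}\log(1+r_j)\,\mathbf 1\{e_t(\theta')\in B_j(\nu_j)\}-n\sum_{j\in\mathcal K}r_jm_j .
$$
Reject if $S(\theta',\nu)>(pa+\eta)L$ for some phase vector and some lattice point with $|\theta'-\hat\theta|\le Ln^{-1/2}$. By Lemma 1 we may work, under either law, on the event that $|\hat\theta-\theta|\le Ln^{-1/2}/2$ and $\max_t|U_t|\le L$.

\emph{Size.} Fix $\theta'$ within $2Ln^{-1/2}$ of $\theta$. By (\ref{res}), when $|U_{t-1}|\le L$ the conditional density of $e_t(\theta')$ under $P_\theta$ is $(1+o(1))\varphi$, uniformly on $[0,L]$. So the exponential of the $t$-th summand has conditional mean $1+(1+o(1))\sum_{\mathcal K}r_jm_j$. It follows that
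$$
\E\big[e^{S(\theta',\nu)};\ \max_t|U_t|\le L\big]\le n^{o(1)}.
$$
Markov's inequality and a union bound give size at most $n^{-\eta+o(1)}+o(1)$.

\emph{Power.} Let $\theta'$ be the lattice point nearest to $\theta$. If $\e_t$ lies in the $j$-th window, $j\in\mathcal K$, then (\ref{res}) gives
$$
e_t(\theta')=\e_t+s_j+O(\ell/L),\qquad s_j=\Big(\frac\sigma{\sigma'}-1\Big)X_j+\frac{(\mu-\mu')(1-\sum_i\beta_i')}{\sigma'} .
$$
The shift $s_j$ is nonrandom and is $o(W_j/L)$, because $a<1/2$. Choose $\nu_j$ within $\ell/4$ of $X_j+s_j$ modulo $T_j$. Then $k_j(\e_t)=1$ implies $e_t(\theta')\in B_j(\nu_j)$. Therefore
$$
S(\theta',\nu)\ge\sum_t\sum_{j\in\mathcal K}\log(1+r_j)\mathbf 1\{k_j(\e_t)=1\}-n\sum_{j\in\mathcal K}r_jm_j .
$$
By (\ref{comb}), $G_n\{k_j=1\}\sim(1+r_j)m_j$. So the right side has mean $n\sum_{\mathcal K}m_j\psi(r_j)+o(L)$ and variance $O(L)$. By (\ref{enough}) the power tends to one. Theorem 3 is proved. \qed

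\subsection{Proof of Proposition 1}

Define $r$ and $D$ as in Section 4.2, and let $D^0$ correspond to the weights $\rho_n^0$. For any weight,
$$
n\int\big((dG_n/d\Phi)^{1/2}-1\big)^2d\Phi\le2D+2n\rho^2 .
$$
So $\liminf\pi_n^*>\alpha$ implies $\liminf D^0>0$. Since $D\ge(\rho_n/\rho_n^0)D^0$, we get $D/L\to\infty$.

Let $f=\min(1,r+\chi)$, now with $x_n=(2L)^{1/2}$, so that $n\int\chi\,d\Phi\to0$. The H\"older constant of order $s$ of $f$ is $O(n)$. Take a lattice of mesh $n^{-3/s}$, and reject if
$$
\sum_tf(e_t(\theta'))>n\int f\,d\Phi+D/2
$$
at some lattice point with $|\theta'-\hat\theta|\le Ln^{-1/2}$.

Under $Q_\theta$, the sum at the lattice point nearest to $\theta$ is $\sum_tf(\e_t)+o_P(1)$. The mean and variance bounds from the case $D\to\infty$ in Section 4.2 show that the power tends to one.

Under $P_\theta$, fix $\theta'$ within $2Ln^{-1/2}$ of $\theta$. When $|U_{t-1}|\le L$, the conditional density of $e_t(\theta')$ is $(1+O(L^3n^{-1/2}))\varphi$ on $[-L,L]$ and has mass $O(n^{-2})$ outside. For these terms the conditional means sum to at most $n\int f\,d\Phi+o(1)$, because $L^3n^{1/2}\rho\to0$. The conditional variances sum to $O(D)$. As $0\le f\le1$, Bernstein's inequality for martingales bounds the probability of exceeding the threshold, on the event $\max_t|U_t|\le L$, by $e^{-D/C}$. There are $n^{O(1)}$ lattice points to consider and $D/L\to\infty$, so the size tends to zero. \qed

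\begin{thebibliography}{99}

\bibitem{B19} Boldin M.V. On the asymptotic power of tests of fit under local alternatives in autoregression. Math. Methods Statist., 2019, v.~28.

\bibitem{B20} Boldin M.V. Local power of tests of fit for normality of autoregression. arXiv:2003.03615, 2020.

\bibitem{BRST} Bruna J., Regev O., Song M.J., Tang Y. Continuous LWE. Proc. 53rd ACM Symposium on Theory of Computing, 2021.

\bibitem{CW} Cai T.T., Wu Y. Optimal detection of sparse mixtures against a given null distribution. IEEE Trans. Inform. Theory, 2014, v.~60.

\bibitem{Chib} Chibisov D.M. An investigation of the asymptotic power of the tests of fit. Theory Probab. Appl., 1965, v.~10.

\bibitem{CHS} Choi S., Hall W.J., Schick A. Asymptotically uniformly most powerful tests in parametric and semiparametric models. Ann. Statist., 1996, v.~24.

\bibitem{DiJa} Ditzhaus M., Janssen A. Detectability of nonparametric signals: higher criticism versus likelihood ratio. Electron. J. Statist., 2018, v.~12; arXiv:1709.07264.

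\bibitem{DJ} Donoho D., Jin J. Higher criticism for detecting sparse heterogeneous mixtures. Ann. Statist., 2004, v.~32.

\bibitem{Durb} Durbin J. Weak convergence of the sample distribution function when parameters are estimated. Ann. Statist., 1973, v.~1.

\bibitem{HJ} Hall P., Jin J. Innovated higher criticism for detecting sparse signals in correlated noise. Ann. Statist., 2010, v.~38.

\bibitem{HV} Han T.S., Verd\'u S. Approximation theory of output statistics. IEEE Trans. Inform. Theory, 1993, v.~39.

\bibitem{Ing} Ingster Yu.I. Some problems of hypothesis testing leading to infinitely divisible distributions. Math. Methods Statist., 1997, v.~6.

\bibitem{Khm} Khmaladze E.V. Goodness of fit tests for ``chimeric'' alternatives. Statist. Neerlandica, 1998, v.~52.

\bibitem{Kr} Kreiss J.-P. On adaptive estimation in stationary ARMA processes. Ann. Statist., 1987, v.~15.

\bibitem{vdV} van der Vaart A.W. Asymptotic Statistics. Cambridge University Press, 1998.

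\end{thebibliography}

\end{document}
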